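# On the Limits of Code Design for Backdoor Defense: Light-Tailed and Uncorrelated Codes Near the Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset aggregation defends collaborative learning by training many models on subsets of the users, so that some model avoids all attackers. If every model uses a fraction $\rho$ of the users, then $k$ attackers force at least $(1-\rho)^{-k}$ models. Random subsets that stay within a constant factor of this count still miss a constant fraction of the attacks. We ask when a designed code can miss fewer. We fix $\rho$, let $k\to\infty$, allow $O((1-\rho)^{-k})$ models, and study two classes of codes.

A code is *light-tailed* if the number of clean models under a random attack has subexponential moments, or has a limit law with finite moments. We prove that no light-tailed code beats random selection when $\rho<1/2$. At $\rho=1/2$, a light-tailed code detects every attack.

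A code is *uncorrelated* if its clean models overlap no more than independent ones would. This holds, for example, when their number has no more variance than under random selection. We prove that an uncorrelated code can beat random selection if and only if $1/(1-\rho)$ is a prime power.

In the excluded cases, detection and correction codes of these classes exceed the counting bound by an unbounded factor. Whether the threshold at one half holds for arbitrary codes remains open.

## 1 Introduction

A few malicious participants in collaborative learning can plant a backdoor in every model that sees their data. Provable defenses respond by training an ensemble on subsets of the users. The subsets may be disjoint (Levine and Feizi 2021) or random (Jia, Cao, and Gong 2021). In both cases the final label comes from a vote, so most models must avoid the attackers and each model gets little data.

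Qiao et al. (2021) observed that a single clean model is enough when the backdoor behaves consistently. They described the subsets by a binary code matrix and constructed detection and correction codes with any data utilization ratio. Their experiments compare these codes with random matrices and find that design helps, most visibly at utilization one half. Their optimality theorem covers the smallest possible number of users. It leaves open what design can achieve for a large population.

Suppose that each model uses a fraction $\rho$ of the users, and put $p=1-\rho$. Counting shows that detecting $k$ attackers takes at least $p^{-k}$ models. A random code with $Cp^{-k}$ models misses a fraction $e^{-C}$ of the attacks. For large populations, the standard random construction removes all failures at the cost of a factor $O(k\log k)$. The classical lower bounds improve on $p^{-k}$ only by a bounded factor. Finite geometry reaches $O(p^{-k})$ when $1/p$ is an integer. The question is whether such codes are isolated accidents or instances of a method that works at every utilization.

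In this work we prove that they are special, within two broad classes of codes. Both results concern fixed $\rho$, growing $k$, and $m=O(p^{-k})$ models.

- **A threshold at one half (Theorem 10).** If $\rho<1/2$, every light-tailed code misses at least a fraction $\exp(-mp^k)-o(1)$ of the attacks. This is exactly the performance of random selection. The statement fails at $\rho=1/2$.
- **A prime-power law (Theorem 13).** Every uncorrelated code obeys the same bound unless $1/p$ is a prime power. The statement fails at every prime power.

Neither class is defined by any symmetry or algebraic structure. The first theorem allows clusters of strongly overlapping models. The second makes no assumption beyond pairs of models, and finite fields appear only in its conclusion. To our knowledge, these are the first lower bounds that exceed $p^{-k}$ by an unbounded factor at a fixed utilization for general classes of codes and arbitrarily large populations.

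The proofs study the bounded number of models that survive all but the last few attackers. To beat random selection, a code needs a model that is independent of some others one at a time but depends on them jointly. For light-tailed codes, we show that such a relation forces $p\le1/2$. For uncorrelated codes, we show that it forces a projective geometry.

## 2 Problem Formulation

### 2.1 Code Matrix and Clean Models

A code is a binary $m\times n$ matrix $H$, where $H_{ax}=1$ means that model $a$ is trained on user $x$. We use "row" and "model" interchangeably. Following Qiao et al. (2021), an attack infects every model trained on at least one attacker. The other models are *clean*.

A *backdoor detection code* (BDC) for $k$ attackers has a clean model under every attack by at most $k$ users. A *backdoor correction code* (BCC) is a BDC that also determines the true label. Adding a row of ones turns any BDC into a BCC (Qiao et al. 2021, Lemma 4), so it suffices to study detection.

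Fix $\rho\in(0,1)$, and write $p=1-\rho$ and $q=1/p$. For a set $T$ of rows, let $u(T)$ be the fraction of users on which no model in $T$ is trained. We write $T+a$ for $T\cup\{a\}$ and put $u(a\mid T)=u(T+a)/u(T)$. Utilization at least $\rho$ means that $u(a)\le p$ for every row.

Draw $k$ attackers independently and uniformly, and let $Z$ be the number of clean models. Then

$$\mathbb E Z^t=\sum_{T\in[m]^t}u(T)^k,\qquad\text{and in particular}\qquad \mathbb EZ\le mp^k .$$

An attack is missed when $Z=0$, and a BDC always has $Z\ge1$. Our lower bounds on $\Pr(Z=0)$ also hold for a uniformly random set of exactly $k\le n$ attackers, since extra attackers only decrease $Z$.

### 2.2 Defense Objectives and Notation

If the rows are independent random subsets of size $\lceil\rho n\rceil$, with $n\ge k^3$ and $mp^k$ bounded, then any given set of $k$ attackers is missed with probability $\exp(-mp^k)+o(1)$. This is our benchmark.

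**Definition 1.** A *family* is a sequence of codes of utilization at least $\rho$, indexed by infinitely many values of $k$. The numbers $m$ and $n$ may depend on $k$ arbitrarily. The family is *tight* if $mp^k$ is bounded. A tight family *beats random selection* if

$$\liminf_{k\to\infty}\big(\Pr(Z=0)-\exp(-mp^k)\big)<0 .$$

Every tight family of BDC codes beats random selection.

**Definition 2.** **(1)** A family is *light-tailed* if at least one of the following holds:

- (L1) $\mathbb EZ^t\le e^{o(k)}$ for every fixed $t$;
- (L2) $Z$ converges in distribution to a random variable all of whose moments are finite.

**(2)** A family is *uncorrelated* if, for every $\varepsilon>0$, the probability that two distinct clean rows $a,b$ have $u(\{a,b\})>p^2+\varepsilon$ tends to zero.

Both properties pass to subsequences. The next lemma gives ways to check them.

**Lemma 3.** *Consider a tight family.*

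1. *Condition (L1) is equivalent to the following. For every $\gamma>0$, uniformly over sets $E$ of at least $\gamma n$ users, attackers drawn from $E$ leave at most $e^{o(k)}$ clean models in expectation.*
2. *The family is uncorrelated if $\operatorname{Var}Z\le\mathbb EZ+o(1)$, or if $\max_{a\ne b}u(\{a,b\})\le p^2+o(1)$.*

Thus (L1) only forbids a code from being exponentially wasteful on a constant fraction of the users. The variance condition says that $Z$ fluctuates no more than a Poisson variable, as it does under random selection.

Short proofs appear in the text. All others are given in full in the final section.

## 3 A Toy Example: Three Models

### 3.1 A Parity Relation

Let $X$ be the set of models that one random attacker leaves clean. Take three models that each lie in $X$ with probability $p$, and suppose these events are pairwise independent. If all three are clean with probability $p^3+\kappa$, then none is clean with probability $(1-p)^3-\kappa$. A positive $\kappa$ therefore helps the defender.

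In the extreme case, any two clean models force the third to be clean. Then $\kappa=p^2(1-p)$, and

$$\Pr(X=\emptyset)=(1-p)(1-2p).$$

At $p=1/2$ this vanishes, and one attacker never infects all three models. For $p>1/2$ the extreme case is impossible. However, a small positive $\kappa$ is possible for every $p$, and a code has exponentially many rows. The main task is to rule out many weak relations acting together.

### 3.2 Projective Codes

The parity relation extends to the classical covering by hyperplanes (see Gordon, Kuperberg, and Patashnik 1995).

**Lemma 4.** *If $q\ge2$ is an integer, there is a tight light-tailed family of BDC codes. If $q$ is a prime power, this family can also be taken to be uncorrelated.*

*Proof.* Let $q$ be a prime power. Index both users and models by the one-dimensional subspaces of $\mathbb F_q^{k+1}$, and put $H_{ax}=1$ when $\langle a,x\rangle\ne0$. Then $m=(q^{k+1}-1)/(q-1)$. Any $k$ vectors have a common nonzero orthogonal vector, so $Z\ge1$.

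If $T$ spans a space of dimension $d$, then $u(T)\le q^{-d}$. This gives the utilization and shows that the family is uncorrelated. At most $2^tq^{t^2}m^d$ tuples of length $t$ span dimension $d$, so every moment of $Z$ is bounded.

For a general integer, write $q$ as a product of prime powers. Take tuples of users and tuples of models from the corresponding codes. Let a model omit a user when it does so in every coordinate. Then $m\le q^{k+1}$, and $Z$ is the product of the independent counts of the factors. $\square$

## 4 The Last Few Attackers

A *system* is a finite set $Y$ of rows together with the law of a random subset $X\subseteq Y$. We write $u(T)=\Pr(T\subseteq X)$. A *step* draws $X$, deletes the rows outside it, and keeps the marginal law on the remaining rows. The values $u(T)$ for surviving sets $T$ do not change.

A code is a system, with $X$ the set of zeros of a random column. Let $Y_j^{(k)}$ be this system after $k-j$ steps. Thus $j$ counts the attackers still to come, and $Z=|Y_0^{(k)}|$.

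**Lemma 5.** *Every tight family has a subsequence along which $mp^k$ tends to some $C$ and $(Y_j^{(k)})_{j\ge0}$ converges in distribution to a sequence of random systems $(Y_j)_{j\ge0}$ with the following properties.*

1. *Given $(Y_i)_{i>j}$, the system $Y_j$ is obtained from $Y_{j+1}$ by one step.*
2. *Almost surely, $u(a)=p$ and $u(T)\ge p^{|T|}$ for all $a\in Y_j$ and $T\subseteq Y_j$.*
3. *The variables $M_j=p^j|Y_j|$ have mean at most $C$. They converge almost surely, as $j\to\infty$, to a limit $M$ with $\mathbb EM\le C$.*

We call $(Y_j)$ a *limit* of the family. Along the subsequence, $\Pr(Z=0)$ tends to $\Pr(Y_0=\emptyset)$. To show that a family does not beat random selection, it therefore suffices to prove

$$\Pr(Y_0=\emptyset)\ge e^{-C}\quad\text{for every limit.}\tag{1}$$

In a system with all $u(a)=p$, call rows $a$ and $b$ *correlated* if $u(\{a,b\})\ne p^2$. Every row is correlated with itself. Let $D_j$ be the number of ordered correlated pairs in $Y_j$.

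**Lemma 6.** *In every limit, $p^{2j}D_j\to0$ in probability.*

*Sketch of proof.* Correlations are nonnegative by Lemma 5, so the normalized number of correlated pairs can only grow in expectation as attackers are added. If many such pairs were present for large $j$, we would see either too many pairs or arbitrarily small nonzero correlations at a fixed level. A stopping argument makes this precise without any moment assumption. $\square$

## 5 Utilization Below One Half

### 5.1 A Maximum Principle

Suppose we learn which models of a set $T$ an attacker left clean. In a light-tailed code, the best possible news for any other model is that all of $T$ stayed clean.

**Lemma 7.** *In every limit of a tight light-tailed family, the following holds almost surely. For all $j$, all $A\subseteq T\subseteq Y_j$ with $\Pr(X\cap T=A)>0$, and all $a\in Y_j\setminus T$,*

$$\Pr(a\in X\mid X\cap T=A)\le u(a\mid T).\tag{2}$$

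*Sketch of proof.* A configuration $(T,a)$ survives $k$ attackers with non-negligible probability only if some $T$ has about $u(a\mid T)^{-k}$ such extensions $a$. If (2) failed, attackers drawn from the users with pattern $A$ would leave exponentially many of these extensions clean. $\square$

Averaging (2) over $A$ gives

$$u(a\mid T)\ge p.\tag{3}$$

We say that $a$ is *independent of* $T$ if the event $a\in X$ is independent of $X\cap T$. The next lemma excludes all relations of the kind seen in Section 3.1, however weak they are and however many rows they involve.

**Lemma 8.** *Let $p>1/2$. Suppose that a system satisfies (2), that $u(a)=p$ for all rows, and that $u(T)>0$ for all $T$. Then every row is independent of the set of all rows not correlated with it.*

*Proof.* Suppose this fails for $a$. By inclusion–exclusion, some set $T$ of rows not correlated with $a$ has

$$\kappa:=u(T+a)-p\,u(T)\ne0 .$$

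Take $T$ minimal. Then $|T|\ge2$, and $\kappa>0$ by (3).

Choose distinct $b,c\in T$, and put $R=T\setminus\{b,c\}$. The event $X\cap T=R$ has probability

$$\pi=u(R)-u(R+b)-u(R+c)+u(T).$$

The same expansion with $a$ added, together with the minimality of $T$, gives

$$\Pr(a\in X,\ X\cap T=R)=p\pi+\kappa .$$

Hence $\pi>0$, and (2) reads $p+\kappa/\pi\le p+\kappa/u(T)$. So $\pi\ge u(T)$, which means that

$$u(R)\ge u(R+b)+u(R+c).$$

By (3), the right side is at least $2p\,u(R)$. This contradicts $p>1/2$. $\square$

### 5.2 Comparison with Random Selection

**Lemma 9.** *Let $Y$ be a system with all $u(a)=p$ that satisfies the conclusion of Lemma 8 and has $D$ ordered correlated pairs. Then $j$ steps delete all its rows with probability at least $\exp(-p^j|Y|)-p^{2j}D$.*

*Proof.* Let $V$ be the number of survivors, and let $V_a$ count the survivors not correlated with $a$. Put $\lambda=p^j|Y|$ and $G(\theta)=\mathbb E(1-\theta)^V$ for $0\le\theta\le1$.

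If $a$ survives, then $V-1\ge V_a$. Moreover, the survival of $a$ is independent of $V_a$. Therefore

$$
\begin{aligned}
-G'(\theta)&=\sum_a\mathbb E\big[\mathbf 1_{a\text{ survives}}(1-\theta)^{V-1}\big]
\le\sum_ap^j\,\mathbb E(1-\theta)^{V_a}\\
&\le\sum_ap^j\big(G(\theta)+\Pr(V\ne V_a)\big)\le\lambda G(\theta)+p^{2j}D .
\end{aligned}
$$

Multiplying by $e^{\lambda\theta}$ and integrating from $G(0)=1$ gives $G(1)\ge e^{-\lambda}-p^{2j}D$. $\square$

This leads to the first main result.

**Theorem 10.** *For $0<\rho<1/2$, every tight light-tailed family satisfies*

$$\Pr(Z=0)\ge\exp(-mp^k)-o(1).$$

*For $\rho=1/2$, there is a tight light-tailed family with $\Pr(Z=0)=0$.*

*Proof.* Let $\rho<1/2$ and take any limit. By Lemmas 5, 7 and 8, Lemma 9 applies to $Y_j$ almost surely. Thus, for every $j$,

$$\Pr(Y_0=\emptyset)\ge\mathbb Ee^{-M_j}-\mathbb E\min(1,p^{2j}D_j).$$

As $j\to\infty$, the last term vanishes by Lemma 6. The first term tends to $\mathbb Ee^{-M}$, which is at least $e^{-C}$ by Jensen's inequality. This proves (1). The case $\rho=1/2$ is Lemma 4. $\square$

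**Corollary 10.1.** *For $0<\rho<1/2$, every light-tailed family of BDC or BCC codes has $mp^k\to\infty$.*

*Proof.* Otherwise it has a tight subsequence, on which $\Pr(Z=0)=0$ contradicts Theorem 10. $\square$

## 6 Uncorrelated Codes at Any Utilization

We now drop the assumption on tails and allow any $\rho\in(0,1)$.

### 6.1 From Codes to Matroids

Let $\mathcal M_p$ be the class of finite matroids whose ground set has a random subset $X$ with

$$\Pr(T\subseteq X)=p^{\operatorname{rk}T}\quad\text{for every }T.$$

**Lemma 11.** *In every limit of a tight uncorrelated family, almost surely each $Y_j$ carries a simple matroid with $u(T)=p^{\operatorname{rk}T}$. In particular, this matroid belongs to $\mathcal M_p$.*

*Sketch of proof.* Pairwise independent rows give orthogonal functions. By Bessel's inequality, only boundedly many rows are noticeably affected by the event $T\subseteq X$. So few rows cannot survive many attackers together with $T$, unless $T$ forces them to survive. Hence $u(a\mid T)$ is always $p$ or $1$. $\square$

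**Lemma 12.** *Let $t\ge2$ and $c>0$. Suppose that, for arbitrarily large $N$, the class $\mathcal M_p$ contains a matroid with $N$ elements, no circuit of size at most $t$, and at least $cN^t$ circuits of size $t+1$. Then $q$ is a prime power.*

*Sketch of proof.* The class is closed under minors. The many circuits yield simple minors whose size is exponential in their rank. The growth rate theorem for matroids then puts all projective geometries over some finite field in $\mathcal M_p$. For these geometries, $\Pr(X=\emptyset)\ge0$ forces $q$ to be a power of the field size. $\square$

### 6.2 The Prime-Power Law

**Theorem 13.** *Let $0<\rho<1$. A tight uncorrelated family that beats random selection exists if and only if $q=1/(1-\rho)$ is a prime power. When it is, the family can be chosen to detect every attack.*

*Proof.* Lemma 4 handles prime powers. Suppose that $q$ is not a prime power, and take any limit of a tight uncorrelated family. We claim that the matroids of Lemma 11 almost surely have no circuits.

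If the claim fails, let $t+1\ge3$ be the least size of a circuit that occurs with positive probability at some level. Say that it occurs in $Y_{j_0}$ with probability $\delta>0$. Let $L_j$ count the circuits of size $t+1$ in $Y_j$. Each has rank $t$, so for $j\ge j_0$,

$$\delta\le\mathbb E\min\big(1,\ L_j\,p^{t(j-j_0)}\big).$$

With probability at least $\delta/2$, we therefore have $L_j\ge(\delta/2)q^{t(j-j_0)}$. With probability at least $1-\delta/4$, we have $|Y_j|\le(4C/\delta)q^j$.

So for every $j\ge j_0$, some realization satisfies both inequalities and has no smaller circuit. These matroids grow without bound and have $L_j\ge c|Y_j|^t$ for a fixed $c>0$. This contradicts Lemma 12 and proves the claim.

Hence $u(T)=p^{|T|}$ for all $T\subseteq Y_j$, and the rows of $Y_j$ are mutually independent. It follows that

$$\Pr(Y_0=\emptyset)=\mathbb E(1-p^j)^{|Y_j|}\longrightarrow\mathbb Ee^{-M}\ge e^{-C},$$

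which is (1). $\square$

**Corollary 13.1.** *If $1/(1-\rho)$ is not a prime power, every uncorrelated family of BDC or BCC codes has $mp^k\to\infty$.*

*Proof.* Apply Theorem 13 to a tight subsequence. $\square$

## 7 Discussion

The results have three consequences for tight families.

- Below utilization one half, no light-tailed design improves on random selection, even against a random attack and even by a fixed small probability.
- An uncorrelated code can meet the counting bound up to a constant at utilization $1/2$, $2/3$, $3/4$, $4/5$ and $6/7$. It cannot do so at $1/3$, $3/5$ or $5/6$.
- At utilization $5/6$, the product code of Lemma 4 does meet the bound up to a constant. So the hypothesis of Theorem 13 cannot be dropped: when $q$ is an integer but not a prime power, correlated models are necessary.

We conjecture that a tight family of BDC codes exists if and only if $q$ is an integer. **We have not proved this conjecture.** Our arguments leave open codes that are neither light-tailed nor uncorrelated. They also leave open correlated light-tailed codes at non-integer $q>2$. The tail assumption enters only through Lemma 7, so proving (2) for all tight families would settle the whole range $\rho<1/2$.

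The proofs use compactness and give no rate for the divergence in Corollaries 10.1 and 13.1. They make no prediction about the small values of $k$ used in experiments.

## 8 Related Works

### 8.1 Subset Aggregation and Covering Designs

The zero sets of the rows of a BDC form a covering design, and their complements form a Turán system. Qiao et al. (2021) determine the optimum when the number of users equals $k$ plus the row weight. Steinke and Steinke (2025) use the same designs for black-box differential privacy. Their upper bound on the number of evaluations also carries the logarithmic factor of a random covering.

The classical lower bound is due to Schönheim (1964). The upper bound $O(k\log k)\,p^{-k}$ follows by applying the bound of Erdős and Spencer (1974) to about $k^2$ groups of users.

The logarithmic loss is known to be removable in other regimes. Rödl (1985) removed it for fixed block size and strength. Pikhurko (2025) removed it when the number of users exceeds $k$ plus the row weight by a constant.

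Closest to our regime, Kuang and Wang (2026) and Barnes and Jaffe (2026) cover $\{0,1,2\}^k$ by $O((3/2)^k)$ binary subcubes, using a parity construction. This is the analogue of $\rho=1/3$ in which every attacker comes from a separate, prescribed group. Theorem 10 shows that no light-tailed code achieves the same order when all attackers come from one population.

### 8.2 Poisson Approximation and Matroids

Lemma 9 is a one-sided estimate in the tradition of Janson (1990) and of the Chen–Stein method (Arratia, Goldstein, and Gordon 1989). The work here lies in deriving its independence hypothesis from the size and tails of the code.

The interpretation of a characteristic polynomial as the probability of avoiding all points goes back to the critical problem of Crapo and Rota (1970). Lemma 12 relies on the growth rate theorem of Geelen, Kung, and Whittle (2009). Growing a flat through many collinear triples is a familiar argument for two-query locally correctable codes and fractional Sylvester–Gallai configurations (see Barak et al. 2011).

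## 9 Conclusion

We compared designed backdoor codes with random selection at fixed utilization, for many attackers and ensembles within a constant factor of the counting bound. Among light-tailed codes, one half is the smallest utilization at which design can help. Among uncorrelated codes, design can help exactly when $1/(1-\rho)$ is a prime power. Extending the first result to all codes is the main remaining problem.

## References

- Arratia, R.; Goldstein, L.; and Gordon, L. 1989. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17.
- Barak, B.; Dvir, Z.; Wigderson, A.; and Yehudayoff, A. 2011. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*.
- Barnes, D.; and Jaffe, S. 2026. Cubes in the torus. arXiv:2608.16883.
- Crapo, H.; and Rota, G.-C. 1970. *On the Foundations of Combinatorial Theory: Combinatorial Geometries*. MIT Press.
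- Erdős, P.; and Spencer, J. 1974. *Probabilistic Methods in Combinatorics*. Academic Press.
- Geelen, J.; Kung, J.; and Whittle, G. 2009. Growth rates of minor-closed classes of matroids. *Journal of Combinatorial Theory B* 99.
- Gordon, D.; Kuperberg, G.; and Patashnik, O. 1995. New constructions for covering designs. *Journal of Combinatorial Designs* 3.
- Janson, S. 1990. Poisson approximation for large deviations. *Random Structures & Algorithms* 1.
- Jia, J.; Cao, X.; and Gong, N. Z. 2021. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*.
- Kuang, P.; and Wang, Y. 2026. Covering the ternary cube by binary subcubes. arXiv:2608.13252.
- Levine, A.; and Feizi, S. 2021. Deep partition aggregation: provable defenses against general poisoning attacks. *ICLR*.
- Pikhurko, O. 2025. Constructions of Turán systems that are tight up to a multiplicative constant. *Advances in Mathematics*.
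- Qiao, X.; Bai, Y.; Hu, S.; Li, A.; Chen, Y.; and Li, H. 2021. On provable backdoor defense in collaborative learning. arXiv:2101.08177.
- Rödl, V. 1985. On a packing and covering problem. *European Journal of Combinatorics* 6.
- Schönheim, J. 1964. On coverings. *Pacific Journal of Mathematics* 14.
- Steinke, G. F.; and Steinke, T. 2025. Privately estimating black-box statistics. arXiv:2510.00322.

## Proofs and Derivations

### Lemma 3: Checking the Two Conditions

*Proof of (1).* Let $e(E)$ be the expected number of clean models when the attackers are drawn from $E$. If $|E|\ge\gamma n$, Jensen's inequality gives $\mathbb EZ^s\ge\gamma^ke(E)^s$ for every $s$. Under (L1), this implies $e(E)\le\gamma^{-k/s}e^{o(k)}$. Since $s$ is arbitrary, $e(E)\le e^{o(k)}$.

Conversely, write

$$\mathbb EZ^{t+1}=\sum_{T\in[m]^t}u(T)^k\sum_a u(a\mid T)^k,$$

omitting tuples with $u(T)=0$. Tuples with $u(T)<p^{t+1}$ contribute at most $(mp^k)^{t+1}=O(1)$. For every other tuple, the inner sum equals $e(E)$ for a set $E$ of at least $p^{t+1}n$ users. Thus $\mathbb EZ^{t+1}\le O(1)+e^{o(k)}\mathbb EZ^t$, and (L1) follows by induction.

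*Proof of (2).* The condition on the maximum is immediate. Assume the variance condition, and discard rows with $u(a)=0$. Put

$$w_a=u(a)^k,\qquad\lambda=\sum_aw_a=\mathbb EZ,\qquad R_{ab}=\frac{u(\{a,b\})}{u(a)u(b)} .$$

We have

$$\sum_{a,b}w_aw_bR_{ab}=\mathbb E\Big(\sum_a\frac{w_a}{u(a)}\mathbf 1_{a\in X}\Big)^2\ge\lambda^2 .$$

The diagonal terms total at most $\lambda p^{k-1}$. Hence

$$\sum_{a\ne b}w_aw_b(R_{ab}-1)\ge-\lambda p^{k-1}.$$

Also $\sum_{a\ne b}w_aw_b\ge\lambda^2-\lambda p^k$, and the variance condition gives

$$\sum_{a\ne b}w_aw_bR_{ab}^k=\mathbb EZ(Z-1)\le\lambda^2+o(1).$$

Combining these three bounds,

$$\sum_{a\ne b}w_aw_b\big(R_{ab}^k-1-k(R_{ab}-1)\big)\le o(1).$$

Every term is nonnegative by Bernoulli's inequality. If $u(\{a,b\})>p^2+\varepsilon$, then $R_{ab}>1+\varepsilon$, and for large $k$ the term is at least $u(\{a,b\})^k/2$. So the expected number of such clean pairs tends to zero. $\square$

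### Lemma 5: Existence of a Limit

*Proof.* Systems with $N$ rows, up to relabeling, form the quotient of a simplex by a finite group. Give the space of all systems the topology of the disjoint union over $N$. This space is Polish, and systems of bounded size form a compact set.

Since $\mathbb E|Y_j^{(k)}|\le mp^kq^j$, the laws of $Y_j^{(k)}$ are relatively compact for each $j$. Prokhorov's theorem and a diagonal argument give a subsequence along which $mp^k\to C$ and all finite-dimensional distributions converge.

Let $F$ be a bounded continuous function on systems. Its expectation after one step from $Y$ is

$$\sum_{A\subseteq Y}\Pr(X=A)\,F(Y|_A),$$

which is again bounded and continuous. The Markov property therefore passes to the limit, proving (1).

The *type* of a tuple $T$ of $t$ distinct rows is the joint law of their indicators of membership in $X$. If $U$ is an open set of types, the systems containing a tuple with type in $U$ form an open set. Hence

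$$
\begin{aligned}
\Pr(Y_j\text{ contains a tuple with type in }U)
&\le\liminf_k\Pr\big(Y_j^{(k)}\text{ contains one}\big)\\
&\le\liminf_k\sum_{T:\ \text{type in }U}u(T)^{k-j}.
\end{aligned}\tag{4}
$$

For $0<\varepsilon<p^t$ and $U=\{u(T)<p^t-\varepsilon\}$, the last sum is at most $m^t(p^t-\varepsilon)^{k-j}$, which tends to zero. For $t=1$ and $U=\{u(a)>p\}$, the sum is empty. This proves (2).

Fatou's lemma gives $\mathbb EM_j\le C$. By (1) and (2),

$$\mathbb E[M_j\mid (Y_i)_{i>j}]=M_{j+1}.$$

The reverse martingale convergence theorem now gives (3). $\square$

### Lemma 6: Correlated Pairs Are Rare

*Proof.* For an interval $I\subseteq(p^2,1]$, put

$$W_i(I)=p^{2i}\,\big|\{(a,b)\in Y_i^2:\ u(\{a,b\})\in I\}\big| .$$

By Lemma 5, $p^{2i}D_i=W_i((p^2,1])$. We will use three facts:

$$W_i(I)\le M_i^2,\qquad M_{i-1}\le qM_i,\qquad \mathbb E[W_{i-1}(I)\mid Y_i]\ge\frac{\inf I}{p^2}\,W_i(I).\tag{5}$$

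Fix $K,\eta>0$. Since $M_i$ converges almost surely, we can choose $j_0$ with

$$\Pr\Big(\sup_{i,i'\ge j_0}|M_i-M_{i'}|>1\Big)\le\eta .$$

Since $Y_{j_0}$ is finite, we can then choose $0<\varepsilon<1-p^2$ such that $I_1=(p^2,p^2+\varepsilon]$ satisfies

$$\Pr(W_{j_0}(I_1)>0)\le\eta .$$

Put $I_2=(p^2+\varepsilon,1]$ and $\vartheta=1+\varepsilon/p^2$.

For $j>j_0$, run the chain downward from level $j$. Stop at the first level $\tau$ with $M_\tau>K+1$, or at $\tau=j_0$ if this does not happen by then.

Let $A$ be the event $M_j\le K$. On $A$, the first two facts in (5) give

$$W_\tau(I)\le B:=q^2(K+1)^2 .$$

The choice of $j_0$ gives $\Pr(A,\ M_\tau>K+1)\le\eta$.

By the third fact in (5), both $W_i(I_1)$ and $\vartheta^iW_i(I_2)$ are submartingales as $i$ decreases. Optional stopping over this finite range gives

$$\mathbb E[W_j(I_1);A]\le\mathbb E[W_\tau(I_1);A]\le2B\eta$$

and

$$\mathbb E[W_j(I_2);A]\le\mathbb E[\vartheta^{\tau-j}W_\tau(I_2);A]\le B(\eta+\vartheta^{j_0-j}).$$

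Let $j\to\infty$ and then $\eta\to0$. We obtain $\mathbb E[p^{2j}D_j;\ M_j\le K]\to0$ for every $K$. Finally, $\Pr(M_j>K)\le C/K$. $\square$

### Lemma 7: The Maximum Principle

*Proof.* By Lemma 5, $u(T)>0$. Any violation of (2) therefore has its type in one of countably many open sets $U$ of the following form. Fix $t=|T|$, the positions of $A$ within $T$, and rationals $0<\alpha<\beta<1$ and $0<\gamma<1$. Let $U$ consist of the types of $(T,a)$ with

$$u(T)>\gamma,\qquad\Pr(X\cap T=A)>\gamma,$$

$$u(a\mid T)<\alpha,\qquad\Pr(a\in X\mid X\cap T=A)>\beta .$$

It suffices to show that, for fixed $j$ and $U$, almost surely $Y_j$ contains no such tuple. Choose an integer $s$ with

$$\zeta:=\frac{\alpha}{\beta\gamma^{1/s}}<1 .$$

Consider any system and any $i>j$. Let $V$ be its number of rows after $i$ steps. Let $h$ be the probability that, after $i-j$ steps, it contains a tuple with type in $U$. We claim that

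$$h\le(\alpha\gamma)^{-j}\,\zeta^{\,i}\;\mathbb E[V^t]\;\mathbb E[V^s]^{1/s}.\tag{6}$$

For a tuple $T$, let $\mathcal A_T$ be the set of rows $a$ such that $(T,a)$ has type in $U$. Suppose that $\mathcal A_T$ is nonempty. The event that all $i$ steps have pattern $A$ on $T$ has probability at least $\gamma^i$. Conditioned on this event, each row of $\mathcal A_T$ survives with probability at least $\beta^i$. Jensen's inequality gives

$$\mathbb EV^s\ge\gamma^i\big(|\mathcal A_T|\beta^i\big)^s,\qquad\text{so}\qquad|\mathcal A_T|\le(\beta\gamma^{1/s})^{-i}\,\mathbb E[V^s]^{1/s}.$$

On the other hand, a union bound gives

$$h\le\sum_{T}|\mathcal A_T|\,\big(\alpha u(T)\big)^{i-j}\le(\alpha\gamma)^{-j}\alpha^i\,\max_T|\mathcal A_T|\;\sum_Tu(T)^i .$$

The last sum is at most $\mathbb EV^t$. This proves (6).

Under (L1), apply (6) to the code itself with $i=k$. The right side tends to zero, and the first inequality in (4) finishes the proof.

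Under (L2), all moments of $|Y_0|$ are finite. Apply (6) conditionally on $Y_i$. The conditional moments $\mathbb E[|Y_0|^t\mid Y_i]$ and $\mathbb E[|Y_0|^s\mid Y_i]$ have finite means that do not depend on $i$. Hence $h\to0$ in probability as $i\to\infty$. Since $h\le1$, its mean also tends to zero. That mean is the probability that $Y_j$ contains a tuple with type in $U$. $\square$

### Lemma 11: The Limit Is a Matroid

*Proof.* The family is uncorrelated, so by (4), almost surely no two distinct rows of $Y_0$ have $u(\{a,b\})>p^2$. Such a pair in $Y_i$ would survive to level $0$ with positive probability. Together with Lemma 5, this shows that distinct rows of every $Y_i$ are pairwise independent. Thus the functions

$$\phi_a=\frac{\mathbf 1_{a\in X}-p}{\sqrt{p(1-p)}},\qquad a\in Y_i,$$

are orthonormal.

Fix $d\ge0$ and $0<\varepsilon<1$. Let $T\subseteq Y_i$ have $|T|=d$ and $u(T)=p^d$. Bessel's inequality for the indicator of $T\subseteq X$ gives

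$$\sum_{a\in Y_i}\frac{u(T)^2\big(u(a\mid T)-p\big)^2}{p(1-p)}\le u(T).$$

So at most $q^d/\varepsilon^2$ rows have $|u(a\mid T)-p|\ge\varepsilon$. Call $(T,a)$ *bad* if, in addition, $u(a\mid T)\le1-\varepsilon$.

A bad pair survives from level $i$ to level $j$ with probability at most $(p^d(1-\varepsilon))^{i-j}$. Hence

$$\Pr(Y_j\text{ contains a bad pair}\mid Y_i)\le M_i^d\,q^{d(j+1)}\,\varepsilon^{-2}(1-\varepsilon)^{i-j}.$$

The right side tends to zero almost surely as $i\to\infty$. By bounded convergence, $Y_j$ almost surely has no bad pair. Taking all $d$ and all rational $\varepsilon$, we conclude that

$$u(T)=p^{|T|}\quad\Longrightarrow\quad u(a\mid T)\in\{p,1\}\ \text{ for every row }a .$$

Now let $T\subseteq Y_j$ be arbitrary. Choose a maximal $T_0\subseteq T$ with $u(T_0)=p^{|T_0|}$. Every $a\in T$ has $u(a\mid T_0)=1$, so the events $T\subseteq X$ and $T_0\subseteq X$ agree almost surely.

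It follows that $\operatorname{rk}T:=\log_pu(T)$ is an integer, vanishes on $\emptyset$, and increases by $0$ or $1$ when a row is added. If neither $a$ nor $b$ increases $\operatorname{rk}T$, then $T\subseteq X$ almost surely forces both into $X$. So adding both does not increase it either.

These are Whitney's axioms for a matroid rank function. Single rows have rank $1$ and pairs have rank $2$, so the matroid is simple. $\square$

### Lemma 12: Many Circuits Force a Prime Power

We use the following published result.

**Growth rate theorem** (Geelen, Kung, and Whittle 2009). *For a minor-closed class of matroids, at least one of the following holds.*

1. *There is a constant $K$ such that every simple member of rank $d$ has at most $Kd^2$ elements.*
2. *The class contains all matroids representable over $\mathbb F_Q$, for some prime power $Q$.*
3. *The class contains all simple matroids of rank two.*

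*Proof of Lemma 12.* The class $\mathcal M_p$ is minor-closed. Deletion corresponds to taking a marginal, and contraction of $e$ corresponds to conditioning on $e\in X$.

*Step 1: lines are short.* Consider a simple rank-two member with $\ell$ elements. Almost surely, $X$ contains all elements as soon as it contains two. So $X$ is the whole ground set with probability $p^2$, and equals each singleton with probability $p-p^2$. Thus

$$p^2+\ell(p-p^2)\le1,\qquad\text{that is,}\qquad\ell\le q+1 .$$

This excludes alternative 3. It also shows that two elements of a simple member lie in at most $q-1$ common *triangles*, meaning circuits of size three.

*Step 2: many triangles.* Take a matroid as in the hypothesis. By averaging, some set of $t-2$ elements lies in at least $cN^2$ circuits of size $t+1$. Contract this set. All sets of size at most $t$ were independent, so the resulting matroid is simple. It has at most $N$ elements and at least $cN^2$ triangles.

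Repeatedly delete any element that lies in fewer than $cN$ of the remaining triangles. This cannot destroy all the triangles. We are left with a nonempty simple member of $\mathcal M_p$ in which every element lies in at least $cN$ triangles.

Call two elements *partners* if they share a triangle. By Step 1, every element has at least $2\alpha N$ partners, where $\alpha=c/(2q)$.

*Step 3: a large flat of small rank.* Let $F$ be a flat of this matroid with $1\le|F|\le\alpha N$. Each element of $F$ has at least $\alpha N$ partners outside $F$. So some $x\notin F$ has at least $\alpha|F|$ partners $y\in F$.

For each such $y$, choose a triangle $\{x,y,z\}$. The element $z$ lies outside $F$, since otherwise $x\in F$. Different elements $y,y'$ give different $z$, since otherwise the line through $y$ and $y'$ would contain $x$. Hence the closure of $F+x$ has at least $(1+\alpha)|F|$ elements.

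Starting from a single element and repeating, we reach a flat with more than $\alpha N$ elements and rank at most

$$2+\frac{\log N}{\log(1+\alpha)} .$$

Since $N$ is arbitrarily large, this excludes alternative 1.

*Step 4: the value of $q$.* Alternative 2 therefore holds. So $\mathcal M_p$ contains the projective geometry of rank $d$ over $\mathbb F_Q$ for every $d$. Its characteristic polynomial is $\prod_{i=0}^{d-1}(z-Q^i)$. Inclusion–exclusion gives

$$0\le\Pr(X=\emptyset)=\sum_T(-1)^{|T|}p^{\operatorname{rk}T}=\prod_{i=0}^{d-1}(1-Q^ip).$$

Suppose that $q$ is not a power of $Q$. Choose $d$ with $Q^{d-2}<q<Q^{d-1}$. Then no factor vanishes and exactly one is negative, a contradiction. Hence $q$ is a power of $Q$, and so a prime power. $\square$
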